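\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\vlambda}{{\boldsymbol{\lambda}}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof that LP Pseudocodewords of Cycle Codes are Half-Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear programming decoder of a binary linear code returns an extreme point
of the fundamental polytope, called an LP pseudocodeword. For cycle codes, whose
parity-check matrices have two ones in each column, Axvig proved that every LP
pseudocodeword has coordinates in $\{0,\frac12,1\}$, and that the coordinates
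equal to $\frac12$, together with their checks, form vertex-disjoint cycles in
the Tanner graph. We give a short, self-contained proof of both assertions. The
proof keeps at most one active constraint per check, counts edges once, and
substitutes $\frac12$ for the fractional coordinates. It needs no case analysis
and no matrix inversion.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a word of a binary linear code $C\subseteq\{0,1\}^n$ is sent over a
memoryless channel, and let $\vlambda$ list the log-likelihood ratios of the
received symbols. Maximum-likelihood decoding asks for a codeword $\vv c$ that
minimizes $\vlambda^T\vv c$. The \emph{linear programming (LP) decoder} of
Feldman, Wainwright, and Karger~\cite{FWK} solves instead the relaxation
\[
\begin{array}{rl}
\text{minimize} & \vlambda^T\vv f\\
\text{subject to} & \vv f\in\mc P,
\end{array}
\]
where the \emph{fundamental polytope} $\mc P$ is built from a parity-check matrix
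of $C$, one row at a time. The extreme points of $\mc P$ are the
\emph{LP pseudocodewords}. The integral ones are the codewords, and the others
account for the gap between the two decoders.

For \emph{cycle codes}, Axvig~\cite[Theorem~III.11]{Axvig} showed that every LP
pseudocodeword is half-integral and that its fractional coordinates lie on
vertex-disjoint cycles of the Tanner graph. As reported in~\cite{Axvig}, this
theorem underlies the characterization of these pseudocodewords by Axvig and
Dreher~\cite{AD}. The proof in~\cite{Axvig}, which is the only earlier one known
to us, has three stages. A case analysis first determines which constraints of a
check can be active together (Lemmas~III.2 and~III.3 there). This classification,
a lemma on stopping sets, and an edge count then give a basis matrix whose
fractional part splits into cyclic blocks (Lemmas~III.5 and~III.7). Finally, the
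blocks are inverted, and a second edge count identifies the fractional subgraph
(Propositions~III.8 and~III.10).

In this paper we prove the same theorem without the classification, the
stopping-set lemma, or the basis matrix. Two observations make this possible.
First, within the unit cube, equality in one constraint of a check implies all
the other constraints of that check. We may therefore keep any one active
constraint and never ask which others are active. Second, once each retained
equation is known to contain exactly two fractional terms, setting all fractional
coordinates to $\frac12$ visibly solves the equations. Their solution is unique,
so nothing has to be inverted.

The ingredients have precedents. The first observation is Corollary~2 of Taghavi,
Shokrollahi, and Siegel~\cite{TSS}, and its proof, which adds two constraints,
goes back to Taghavi and Siegel~\cite[Theorem~1]{TS}. In~\cite{TSS} it is used to
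design an adaptive decoder, whose analysis shows that a pseudocodeword has no
more fractional coordinates than the code has checks. The comparison of equations
with unknowns through an edge count is the step that we retain from~\cite{Axvig}.
It is also a standard tool for fractional matchings and related polytopes; see,
e.g., Barrus~\cite[Theorem~2.1]{Barrus}. Moving fractional coordinates toward
$\frac12$ is familiar from the half-integrality of the vertex packing relaxation,
for which see~\cite{NT}. Our contribution is to combine these ideas so that the
rest of the original argument becomes unnecessary. None of the cited results is
assumed below.

Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:lemma} proves the one lemma that we need, and
Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}

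\subsection{Background on Cycle Codes}

Throughout, a code comes with a chosen binary parity-check matrix $H$. Its
\emph{Tanner graph} $G=(X\cup U,E)$ has a \emph{variable node} $x\in X$ for each
column, a \emph{check node} $u\in U$ for each row, and an edge $ux$ whenever
$H_{u,x}=1$. We write $N(\cdot)$ for the set of neighbors of a node, or of a set
of nodes, in $G$.

\begin{defn}
The code is a \emph{cycle code} if every column of $H$ contains exactly two ones,
that is, if every variable node has degree two in $G$.
\end{defn}

\subsection{The Fundamental Polytope and Its Extreme Points}

For $u\in U$ and $S\subseteq N(u)$, define an affine function on $\R^X$ by
\[
d_{u,S}(\vv f):=\sum_{x\in S}(1-f_x)+\sum_{x\in N(u)\setminus S}f_x .
\]

\begin{defn}[\cite{FWK}]
The \emph{fundamental polytope} $\mc P$ consists of the vectors
$\vv f\in[0,1]^X$ such that
\begin{equation}\label{eqn:constraints}
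d_{u,S}(\vv f)\geq 1
\qquad\text{for all $u\in U$ and all $S\subseteq N(u)$ of odd size.}
\end{equation}
An \emph{LP pseudocodeword} is an extreme point of $\mc P$, that is, a point of
$\mc P$ that is not the midpoint of two distinct points of $\mc P$.
\end{defn}

Subtracting both sides of~\eqref{eqn:constraints} from $|N(u)|$ gives the form
used in~\cite{Axvig}. We call the inequalities~\eqref{eqn:constraints} with a
given $u$ the \emph{constraints of $u$}. A constraint is \emph{active} at $\vv f$
if it holds there with equality.

\section{Half-Integrality for Cycle Codes}\label{sec:halfintegral}

\subsection{A Lemma on Active Constraints}\label{sec:lemma}

\begin{lemma}[{\cite[Corollary~2]{TSS}}]\label{lemma:one}
If one constraint of a check $u$ is active at $\vv f\in[0,1]^X$, then $\vv f$
satisfies every constraint of $u$.
\end{lemma}

\begin{proof}
Let $S$ and $T$ be distinct odd-sized subsets of $N(u)$ with $d_{u,S}(\vv f)=1$.
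Their symmetric difference has even size, so it has at least two elements. Each
of these contributes $f_x+(1-f_x)=1$ to $d_{u,S}(\vv f)+d_{u,T}(\vv f)$, and all
other terms are nonnegative. Hence $d_{u,T}(\vv f)\geq 2-1=1$.
\end{proof}

\subsection{A Proof of the Theorem}\label{sec:proof}

\begin{theorem}[{\cite[Theorem~III.11]{Axvig}}]\label{thm:main}
Let $\vomega$ be an LP pseudocodeword of a cycle code with Tanner graph
$G=(X\cup U,E)$. Then
\begin{enumerate}
\item[(a)] $\vomega\in\{0,\frac12,1\}^X$, and
\item[(b)] the nodes $x$ with $\omega_x=\frac12$, together with their neighbors,
induce a $2$-regular subgraph of $G$, that is, a union of vertex-disjoint simple
cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F:=\{x\in X : 0<\omega_x<1\}$, and let $A$ be the set of checks in $N(F)$
that have a constraint active at $\vomega$. For each $u\in A$ choose one such
constraint, with odd set $S_u$. Then $\vomega$ solves the linear system
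\begin{equation}\label{eqn:system}
f_x=\omega_x\quad(x\in X\setminus F),
\qquad\qquad
d_{u,S_u}(\vv f)=1\quad(u\in A).
\end{equation}

\emph{Step 1: The system has no other solution in $\R^X$.}
If $\vomega+\vv v$ is a solution, then $\vv v$ vanishes outside $F$, and
$\vomega\pm\varepsilon\vv v$ are solutions too. For small $\varepsilon>0$, these
two points lie in $[0,1]^X$ and satisfy the constraints that are not active at
$\vomega$. Every remaining constraint belongs to a check in $A$, where
Lemma~\ref{lemma:one} applies, or to a check outside $N(F)$, where no coordinate
has moved. So both points lie in $\mc P$. Since $\vomega$ is extreme,
$\vv v=\vv 0$.

\emph{Step 2: Every check in $N(F)$ has exactly two neighbors in $F$.}
By Step~1, the $|A|$ check equations determine the $|F|$ unknowns $f_x$,
$x\in F$, so $|F|\leq|A|$. For $u\in A$, the non-integer terms of the sum
$d_{u,S_u}(\vomega)$ are those indexed by $N(u)\cap F$. There is at least one
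such term and the sum is an integer, so there are at least two. Counting the
edges that leave $F$ now gives
\begin{equation}\label{eqn:count}
2|F|\;\leq\;2|A|\;\leq\;\sum_{u\in A}|N(u)\cap F|
\;\leq\;\sum_{u\in N(F)}|N(u)\cap F|\;=\;2|F|.
\end{equation}
Equality holds throughout. Thus $A=N(F)$, and $|N(u)\cap F|=2$ for every
$u\in A$.

\emph{Step 3: $\omega_x=\frac12$ for all $x\in F$.}
For $u\in A$, the two non-integer terms of $d_{u,S_u}(\vomega)$ lie in $(0,1)$
and have an integer sum, which must be $1$. Resetting every coordinate in $F$ to
$\frac12$ turns these terms into $\frac12+\frac12$, and so again gives a solution
of~\eqref{eqn:system}. By Step~1, that solution is $\vomega$.

This proves (a) and shows that $F=\{x:\omega_x=\frac12\}$. Since variable nodes
have degree two, Step~2 gives (b).
\end{proof}

\begin{remark}
The same proof gives (a) and (b) when every column of $H$ has weight \emph{at
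most} two. The last relation in~\eqref{eqn:count} then becomes ``$\leq$'', and
equality throughout forces every node of $F$ to have degree two. Also, parity was
used only to ensure that distinct sets at one check differ in at least two
elements. The odd-sized subsets of $N(u)$ may therefore be replaced, at each
check separately, by any family of subsets with this property. For example,
taking the even-sized subsets at some checks gives the polytope for decoding with
a prescribed syndrome.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both parts of Axvig's theorem follow from the uniqueness of the solution
of~\eqref{eqn:system}. That uniqueness holds for an LP pseudocodeword of any
binary linear code, and column weight two is what makes the
count~\eqref{eqn:count} tight. Beyond the definitions, the argument relies only
on the fact that a real linear system with a unique solution has at least as many
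equations as unknowns.

\end{document}
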